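# Which Continuous Certainty Calculi Allow Rule Strengths to Be Automated

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule-based expert system propagates certainty factors with an attenuator, which applies the strength of a rule to its premise, and an integrator, which pools the rules that share a conclusion. Valtorta's 1987 dissertation showed that strengths are hard to compute from test cases for two choices of these functions. This paper determines the complexity for every choice in the following model. Certainty factors lie in [0,1], conjunction is MIN, the integrator is a continuous t-conorm, and the attenuator is continuous and monotone with identity 1. Tests use a fixed finite alphabet and must be met within a fixed tolerance.

Two laws decide the matter. The *parallel law* says that two rules with the same premise and conclusion can be merged, provided the merged strength is below 1. The *series law* says that two chained rules can be merged. One-layer rule bases are solvable in polynomial time if the parallel law holds. Trees with given switch settings are solvable in polynomial time if both laws hold. Trees without conjunctions are solvable in polynomial time if the integrator is MAX and the series law holds. In every other case these problems are NP-Hard, and unrestricted trees are NP-Hard for every calculus. When the parallel law fails, arbitrarily good estimates of the strengths do not help.

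The truncated multiplication problem, left open in the dissertation, is also solved. It is NP-Complete to decide whether a function on $\{0,\dots,m\}$, given as a table, is a composition of maps $n\mapsto\lfloor xn\rfloor$ with $0\le x\le1$.

## CHAPTER ONE: INTRODUCTION

### The problem in practice

Experts supply rules more reliably than they supply the numbers attached to rules. Valtorta [1987] therefore proposed to keep the rules fixed and compute their strengths from solved cases. He found this intractable for multiplicative attenuators, with either MAX or probabilistic sum as the integrator.

Those functions are design decisions. A designer who learns that two calculi are hard to tune will ask whether a third is easy, and what to look for in choosing it. The dissertation offers two clues. With MAX, the difficulty disappears when the winner at each choice box is known. Attenuators that are not closed under composition can make even a chain of rules difficult. Whether either clue reflects a general principle was left open.

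### Earlier work

Later studies treat particular calculi and architectures. Valtorta [1989] continues the study of refinement. Ling and Valtorta [1991] show that flattening a rule base makes some refinement problems polynomial and leaves others NP-Hard. Valtorta and Loveland [1992] prove hardness for Bayesian and Dempster–Shafer networks. A one-layer rule base with MAX is a system of fuzzy relational equations, solved by the greatest-solution method of Sanchez [1976]. That method is one ingredient of the algorithm below.

The parallel law is known in the theory of triangular norms as conditional distributivity. Its solutions for continuous t-norms are given by Klement, Mesiar, and Pap [2000, Theorem 5.21]. They underlie the hybrid probabilistic-possibilistic mixtures of Dubois, Pap, and Prade [2000]. Lemma 2.2 adapts that characterization to attenuators that need not be associative or commutative. The new point is that the law marks the boundary of efficient synthesis.

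Bodirsky, Jonsson, and von Oertzen [2012] show that linear constraints, together with a semi-algebraic relation that excludes an interval between two rational points, give an NP-Hard problem. Their idea is used in the first case of Theorem 4.3. Miltzow and Schmiermann [2024] obtain stronger hardness for exact solutions of smooth curved constraints. Here the functions are only continuous, and the linear constraints must themselves be built out of tests. Borgwardt and Peñaloza [2013] relate the choice of t-norm to the complexity of a different task, subsumption.

The dissertation traces the truncated multiplication problem to a 1984 report of Nigrin. It also records five necessary conditions, due to Simmons, and shows that they are not sufficient. Compositions of floor maps have been studied for uniqueness of their parameters [Graham and O'Bryant, 2008] and for commutation [Lagarias et al., 2016]. I know of no earlier determination of the complexity of recognizing them.

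### Summary of results

Write $u\oplus v$ for the integrator, and $a*x$ for the certainty that a rule of strength $a$ passes on from a premise of certainty $x$. The two laws are

$$\text{(parallel)}\qquad (a\oplus b)*x=(a*x)\oplus(b*x)\quad\text{whenever } a\oplus b<1,$$

$$\text{(series)}\qquad a*(b*x)=(a*b)*x .$$

Chapter 2 defines the terms of the main theorem. Briefly, *easy* means polynomial time for each fixed finite alphabet and tolerance. *Hard* means NP-Hard for some fixed alphabet and positive tolerance.

**Theorem 1.1** Let $(\oplus,*)$ be any continuous calculus on $[0,1]$, with MIN as the combinator. Each class in Figure 1.1 is easy if its condition holds, and hard otherwise.

| Class of rule bases | Condition |
|---|---|
| flat (one layer of rules) | parallel law |
| trees, with a switch setting for each test | parallel law and series law |
| trees with one proposition per premise | $\oplus=$ MAX and series law |
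| all trees | never satisfied |

Figure 1.1 The classification

All the hardness results hold for inference chains of at most two rules. If the parallel law fails, flat rule bases remain hard when arbitrarily close estimates of the strengths are supplied (Theorem 4.3).

The parallel law is very restrictive. Its only solutions are MAX, bounded sum with product up to a change of scale, and hybrids of the two. In particular:

(1) With multiplicative attenuators, the law holds exactly for the integrators $\min\big(1,(u^p+v^p)^{1/p}\big)$ with $0<p\le\infty$.

(2) Suppose that two uncertain contributions never add up to certainty. Unless the integrator is MAX, all four classes are hard, whatever the attenuator.

Truncating products to a finite scale destroys the series law. The second theorem shows that a single chain then becomes intractable, even when its complete behavior is given.

**Theorem 1.2** It is NP-Complete to decide, from the table of a function $h$ on $\{0,\dots,m\}$, whether $h$ is a composition of maps $n\mapsto\lfloor xn\rfloor$ with $0\le x\le 1$.

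### Organization of the paper

Chapter 2 ("Modeling") gives the definitions and solves the parallel law. Chapters 3 ("A Fast Algorithm") and 4 ("Hard Calculi") prove the two halves of Theorem 1.1. Chapter 5 ("Chains") proves Theorem 1.2 and can be read on its own.

## CHAPTER TWO: MODELING

### Calculi and inference trees

**Definition 2.1** A *continuous calculus* is a pair of continuous operations $\oplus$ and $*$ on $[0,1]$, nondecreasing in each argument, such that:

(a) $\oplus$ is associative and commutative, and $u\oplus0=u$;

(b) $a*1=a$ and $1*x=x$.

It follows that $u\oplus v\ge\max(u,v)$ and $a*x\le\min(a,x)$. The series law says exactly that attenuators are closed under composition, since input 1 shows that a composite can only have strength $a*b$.

An *inference tree* has inputs, intermediate hypotheses, and one goal. A rule concludes a hypothesis or the goal from a conjunction of inputs and hypotheses. Each input and each intermediate hypothesis occurs in exactly one premise, and there are no cycles. The certainty factor (CF) of a premise is the minimum of the CFs of its conjuncts. A conclusion of rules with strengths $a_r$ and premise CFs $m_r$ has CF $\bigoplus_r a_r*m_r$. A tree is *flat* if it has no intermediate hypotheses.

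A *test* gives the CFs of the inputs and a desired CF for the goal. The *error* of an assignment of strengths is the largest absolute difference between computed and desired goal CF over the tests.

A *switch setting* for a test names a winner, that is, a conjunct of least CF, in every premise. It also says which intermediate hypotheses have CF 1. Unlike the settings in the dissertation, it names no winners at integrators.

### The synthesis problem

A general calculus need not produce rational numbers, so the problem is stated with a tolerance. Fix a finite set $Q\subset[0,1]$ and numbers $0\le\delta'<\delta$.

Problem name. Gap synthesis, GS$(Q,\delta',\delta)$.

Problem instance. An inference tree and a set of tests with entries in $Q$. In the second class of Figure 1.1, also a switch setting for each test.

Question. Answer yes if some assignment has error at most $\delta'$ and agrees with the given settings, if any. Answer no if every assignment has error greater than $\delta$. Otherwise either answer is allowed.

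**Definition 2.2** A class of instances is *easy* if GS$(Q,\delta',\delta)$ is solvable on it in polynomial time for all $Q,\delta',\delta$. It is *hard* if there is a $\delta>0$ such that, for every $\delta'\in(0,\delta)$, GS$(Q,\delta',\delta)$ is NP-Hard on it for some finite set $Q$ of rationals.

### Calculi that obey the parallel law

The following representation is due to Mostert and Shields [1957] and Ling [1965]. See also Klement et al. [2000, Chapter 5].

**Fact 2.1** The points with $u\oplus u>u$ form disjoint open intervals $(e,f)$, called *components*, whose endpoints are idempotent. Each component has an increasing homeomorphism $g:[e,f]\to[0,G]$, with $G=1$ or $G=\infty$, such that $g(u\oplus v)=\min(G,g(u)+g(v))$ on $[e,f]$. If $u$ and $v$ do not lie in the closure of one component, then $u\oplus v=\max(u,v)$.

Extend $g$ by $0$ below $e$ and by $G$ above $f$. Then, for all arguments in $[0,1]$,

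$$g(u_1\oplus\dots\oplus u_k)=\min\Big(G,\sum_i g(u_i)\Big).\tag{2.1}$$

**Definition 2.3** A calculus is *normal* if either $\oplus=$ MAX, in which case we put $e=1$, or its only component is $(e,1)$, with $G=1$ and

(N1) $g(a*x)=g(a)g(x)$ for all $a,x$;

(N2) $a*x=x$ whenever $x\le e\le a$.

In a normal calculus $\oplus$ is MAX on $[0,e]$. Note that (N2) also holds when $e=1$.

Call a component *linear* if there is a function $\mu$ with $g(a*x)=\mu(x)g(a)$ for all $a\in[e,f)$ and all $x$.

**Lemma 2.2** A calculus obeys the parallel law if and only if it is normal. A calculus that is not normal has one of the following defects.

(D1) Some component is not linear.

(D2) Some linear component has $f<1$. In this case $G=1$, and there is an $x$ with $g(a*x)=g(a)/4$ for all $a\le f$.

(D3) The only component is $(e,1)$, it has $G=1$, and for some $x\le e$ the map $a\mapsto a*x$ is not constant on $[e,1]$.

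**Proof** Consider a linear component. Its function $\mu$ is continuous and nondecreasing, with $\mu(0)=0$ and $\mu(1)=1$. Let $x_0$ be the largest zero of $\mu$. Letting $a$ increase to $f$ gives $f*x_0\le e$. If $G$ were infinite, the same limit would give $f*x=f$ for all $x>x_0$, contradicting continuity. So $G=1$, and the linear formula extends to all $a\le f$. Also, $\mu$ takes the value $1/4$.

Suppose that (D1) and (D2) are absent and $\oplus\ne$ MAX. Then the only component is $(e,1)$. Taking $a=1$ gives $\mu=g$, which is (N1). If (D3) is also absent, then $a*x=1*x=x$ for $x\le e\le a$, which is (N2).

Next, the parallel law excludes each defect.

For (D1), fix $x$ and put $\varphi(s)=g(g^{-1}(s)*x)$, so that $\varphi(s)\le s$. The law gives $\varphi(s+t)=\varphi(s)+\varphi(t)$ for $s+t<G$. Being continuous, $\varphi$ is linear.

For (D2), take $a=b=f$. The two sides of the law have $g$-values $1/4$ and $1/2$.

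For (D3), put $\psi(s)=g^{-1}(s)*x\le e$. The law with $a=b$ gives $\psi(s)=\psi(s/2)$ for $s<1$. By continuity at 0, $\psi$ is constant.

Finally, let the calculus be normal and $a\oplus b<1$. If $a,b\le e$, the law follows from monotonicity. Otherwise, say $a>e$. For $x\le e$, both sides equal $x$ by (N2). For $x>e$, both sides have $g$-value $(g(a)+g(b))g(x)\in(0,1)$, so they are equal.

(End of proof)

The two consequences listed in Chapter 1 follow. If $*$ is multiplication and $e<1$, then (N2) gives $e^2=e$, so $e=0$, and (N1) gives $g(u)=u^p$. Conversely, these calculi are normal. In any normal calculus with $e<1$, the point $u=g^{-1}(1/2)<1$ has $u\oplus u=1$.

**Example 2.1** The four rows of Figure 1.1 have different conditions. MAX with product satisfies the first three. Bounded sum with product satisfies only the first two. MAX with $a*x=ax(1+(1-a)(1-x))$ satisfies only the first, since the series law fails at $a=b=1/2$, $x=1/4$.

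(End of example)

## CHAPTER THREE: A FAST ALGORITHM

### Introduction

Throughout this chapter the calculus is normal. The first section rewrites a tree in terms of new unknowns. The second computes those unknowns, using a greatest solution below $e$ and linear programming above $e$.

### Effective strengths

**Lemma 3.1** If the series law holds, then

$$w*(u_1\oplus\dots\oplus u_k)=\min\Big(w,\ \bigoplus_i w*u_i\Big).$$

If $\bigoplus_i u_i<1$, the minimum is attained by its second argument.

**Proof** If all $u_i\le e$, both sides equal $\max_i w*u_i$. Suppose then that some $u_i>e$, so that $e<1$.

If $w>e$, both sides exceed $e$. By (2.1) and (N1), both have $g$-value $g(w)\min(1,\sum_i g(u_i))$. When $\bigoplus_i u_i<1$ we have $\sum_i g(u_i)<1$, which gives the last assertion.

Let $w\le e$. Since $0*e=0$ and $e*e=e$, we can write $w=c*e$ for some $c$. The series law gives $w*e=c*(e*e)=w$. Hence $w*x=w$ for all $x\ge e$. The left side and both arguments of the minimum therefore equal $w$.

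(End of proof)

The *parent* of a rule is the rule whose premise contains its conclusion. Define *effective strengths* by $w_r=a_r$ if $r$ concludes the goal, and $w_r=w_p*a_r$ if $r$ has parent $p$. By the intermediate value theorem, the vectors so obtained are exactly those with $w_r\le w_p$ for every rule and its parent. Call such vectors *admissible*.

For a test $t$, define $V_t(r)$ recursively as the minimum of one term for each conjunct in the premise of $r$:

- an input with CF $x$ contributes $w_r*x$;
- a hypothesis contributes $\min\big(w_r,\bigoplus_{r'}V_t(r')\big)$, where $r'$ ranges over the rules that conclude it.

Let $O_t(w)=\bigoplus_r V_t(r)$, taken over the rules that conclude the goal. By Lemma 3.1, the series law, and induction, $V_t(r)$ equals $w_r*m_r$, where $m_r$ is the CF of the premise of $r$. Thus $O_t(w)$ is the output of the tree. For flat trees this is immediate and does not use the series law.

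A switch setting selects one argument of every minimum in this formula. In a premise it selects the winner. At a hypothesis it selects $w_r$ if the hypothesis has CF 1, and the second argument otherwise. What remains has the form

$$U_t(w)=\bigoplus_{r\in R_t} w_r*x_{rt},\qquad x_{rt}\in Q\cup\{1\}.$$

We always have $O_t\le U_t$. Equality holds for assignments that agree with the setting.

In two cases no setting need be supplied. In a flat tree the winners can be read from the inputs. With MAX and one proposition per premise, we may always select the second argument at a hypothesis, because $V_t(r')\le w_{r'}\le w_r$. In both cases $O_t=U_t$ on all admissible vectors.

### Synthesis of effective strengths

**Theorem 3.2** Each of the first three classes in Figure 1.1 is easy when its condition holds.

**Proof** Let $y_t$ be the desired output of test $t$. Put $\ell_t=\max(0,y_t-\delta')$ and $h_t=\min(1,y_t+\delta')$. Consider the system

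$$w\text{ admissible},\qquad O_t(w)\ge\ell_t,\qquad U_t(w)\le h_t\quad\text{for all }t.\tag{3.1}$$

A yes-instance gives a solution of (3.1), and every solution has error at most $\delta'$. We solve the system in three steps.

*Step 1: upper bounds $h_t\le e$.* Such a bound holds if and only if every term of $U_t$ is at most $h_t$. This means

$$w_r\le\max\{w: w*x_{rt}\le h_t\}\quad\text{for all } r\in R_t .$$

The right side is 1 if $x_{rt}\le h_t$. Otherwise it is at most $e$, by (N1) and (N2). Let $b_r$ be the least of these bounds on $r$ and its ancestors, or 1 if there are none. Call $r$ *low* if $b_r\le e$. Every other rule has $b_r=1$. An admissible $w$ meets the bounds of this step exactly when $w\le b$.

*Step 2: lower bounds $\ell_t\le e$.* Put $c(u)=\min(u,e)$. The map $c$ commutes with MIN and with $\oplus$. It also satisfies $c(w*x)=c(w)*x$, by (N2) and monotonicity. Therefore $c(O_t(w))=O_t(c(w))$, and the bounds of this step depend only on $c(w)$.

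The largest possible value of $c(w)$ is $c(b)$. Check $O_t(c(b))\ge\ell_t$ for these tests, and answer no if a check fails. If $e=1$ and all checks succeed, then $w=b$ solves (3.1).

*Step 3: the remaining bounds, when $e<1$.* Put $s_r=g(w_r)$. A bound $e<h_t<1$ becomes

$$\sum_{r\in R_t}g(x_{rt})s_r\le g(h_t),$$

and a bound $h_t=1$ is void.

Let $\Phi_t(s)$ be the formula $O_t$ with $\oplus$ replaced by $+$, $w_r*x$ by $g(x)s_r$, and $w_r$ by $s_r$. Then $g(O_t(w))=\min(1,\Phi_t(s))$. A bound $\ell_t>e$ becomes $\Phi_t(s)\ge g(\ell_t)$. This is expressible by linear inequalities: give each minimum a new variable that is at most each of its arguments.

Add the constraints $0\le s_r\le1$, $s_r\le s_p$ for each parent $p$, and $s_r=0$ for low $r$. Every solution of (3.1) gives a solution of this linear program.

Conversely, given a solution $s$, put $w_r=b_r$ for low rules and $w_r=g^{-1}(s_r)\in[e,1]$ for the others. This $w$ is admissible, and it satisfies $w\le b$, $c(w)=c(b)$, and $g(w)=s$. So it solves (3.1).

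*Arithmetic.* For fixed $Q$ and $\delta'$, Steps 1 and 2 only compare members of a fixed finite set of reals. A finite table suffices for them. For Step 3, fix a small $\theta>0$ and make these replacements:

- each $g(x)$ by a rational in $[(1-\theta)g(x),\,g(x)]$;
- each $g(h_t)$ by a rational in $[g(h_t),\,(1+\theta)g(h_t)]$;
- each $g(\ell_t)$ by a rational in $[(1-\theta)^2g(\ell_t),\,(1-\theta)g(\ell_t)]$.

All terms are nonnegative, so each left side changes by a factor in $[1-\theta,1]$, whatever the size of the tree. A yes-instance therefore still gives a feasible program. Any feasible point meets the true bounds of Step 3 within factors that tend to 1 with $\theta$. By continuity of $g^{-1}$, its error is at most $\delta$ once $\theta$ is small enough in terms of $Q,\delta',\delta$.

The rational program is solvable in polynomial time [Khachiyan, 1979].

(End of proof)

## CHAPTER FOUR: HARD CALCULI

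### Introduction

Two NP-Complete problems are used [Garey and Johnson, 1979]. In One in Three Satisfiability (OTS), each clause has three distinct unnegated variables, and exactly one must be true. In Monotone Satisfiability (MSAT), each clause is a disjunction of at most three literals, all positive or all negative.

The first section lets us design reductions with exact real numbers. The other sections supply the reductions. Inputs that a test does not mention are 0, so the rules that depend only on them contribute nothing.

### From exact tests to a gap

Call a reduction from OTS or MSAT *local* if it has the following form. The tree consists of a fixed part and one copy of a fixed gadget for each variable. The tests are copies of finitely many fixed tests with real entries. Each test belongs to the fixed part, to one variable, or to one clause, and has zero inputs in all gadgets not concerned.

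**Lemma 4.1** Suppose that a local reduction has disjoint nonempty compact sets $\mathcal T,\mathcal F$ of gadget assignments with these properties.

(a) A satisfiable formula gives an instance with an exact solution.

(b) Suppose the tests of one clause, of its variables, and of the fixed part are met exactly. Then the clause is satisfied by every truth assignment that makes the gadgets in $\mathcal T$ true and those in $\mathcal F$ false.

Then the class of trees produced is hard. The solutions in (a) serve as the witnesses for its yes-instances.

**Proof** Let $3\rho$ be the distance between $\mathcal T$ and $\mathcal F$ in the maximum norm. The tests in (b) involve a bounded number of strengths, and their error is a continuous function on a compact cube. Hence there is a $\delta>0$ such that any point with error at most $2\delta$ is at distance less than $\rho$ from an exact solution of those tests. One $\delta$ serves for the finitely many types of clause.

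Given an assignment to the whole tree with error at most $2\delta$, call a variable true if its gadget is within $\rho$ of $\mathcal T$. By (b), every clause is satisfied.

Now fix $\delta'\in(0,\delta)$. Replace the test entries other than 0 and 1 by nearby rationals. By uniform continuity, this can be done so that the error of every assignment changes by at most $\delta'$. Satisfiable formulas then give error at most $\delta'$. Unsatisfiable formulas give error greater than $\delta$ for every assignment.

(End of proof)

### Failure of the parallel law

In this section trees are flat, and each rule has one input as its premise. Fix $\varepsilon>0$ and a component $(e,f)$. By (2.1), a test with output $g^{-1}(c)$ imposes the equation

$$\sum_i g(a_i*x_i)=c\qquad(0<c<G)$$

on any distinct rules. Choose $\eta>0$ with $3\eta<G$ and $g^{-1}(\eta)-e\le\varepsilon$.

A *register* is a rule whose *content* $t=g(a)$ is confined to $[0,\eta]$. We create it together with a partner $\bar t$ and the test $t+\bar t=\eta$. Only the content of a register will matter to any test. When exhibiting solutions we give it strength $g^{-1}(t)$, so its strength varies by at most $\varepsilon$.

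**Lemma 4.2** Consider a satisfiable linear equation or weak inequality on register contents, with rational coefficients and a real constant term. It can be imposed by finitely many auxiliary registers and tests, each test having at most three nonzero inputs.

**Proof** The test $t+\bar t'=\eta$ makes $t'$ a copy of $t$. The test $t_1+t_2+\bar t_3=\eta$ imposes $t_1+t_2=t_3$. Copies let us use a register more than once in such a sum. A content $c\in(0,\eta]$ is imposed directly, and content 0 is imposed by $\bar t=\eta$.

Clear denominators, and remove negative coefficients by using partners. The constraint becomes $t_1+\dots+t_N=c$ or $t_1+\dots+t_N\le c$, with repetitions allowed. Unless it is void, $0\le c\le N\eta$.

Repeated addition defines registers $r_i$ with $Nr_i=t_i$, and then a register $z=\sum_i r_i$. All partial sums lie in $[0,\eta]$. Finally impose $z=c/N$, or $z+z'=c/N$ with a new register $z'$.

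(End of proof)

**Theorem 4.3** If the parallel law fails, flat trees are hard, even with one input per rule and at most three nonzero inputs per test. For every $\varepsilon>0$, they remain hard when the instance includes estimates of the strengths and every yes-instance has a witness within $\varepsilon$ of the estimates. The tolerance $\delta$ may depend on $\varepsilon$.

**Proof** We build a gadget with a register $t$ that takes exactly two values $t_0\ne t_1$ over all exact solutions. These values will be attained by two solutions that differ by at most $\varepsilon$ in every strength. There is one construction for each defect in Lemma 2.2, using the component named there.

*Case (D1).* For some $x$, the nondecreasing continuous function $\varphi(s)=g(g^{-1}(s)*x)$ is not linear on $[0,G)$. Since $\varphi(0)=0$, there is a point of $(0,G)$ near which $\varphi$ is not affine. Choose $[p,q]\subset(0,G)$ on which $\varphi$ is not affine, so short that

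$$q-p\le\eta,\qquad \varphi(q)-\varphi(p)\le\eta,\qquad g^{-1}(q)-g^{-1}(p)\le\varepsilon .$$

Note that $0<\varphi(q)\le q<G$.

Some $r\in(p,q)$ has $\varphi(r)$ off the chord. Move the chord halfway toward that point and perturb its slope. This gives an affine function $\lambda$ with rational slope, and a choice of sign, such that $\psi=\pm(\varphi-\lambda)$ is positive at $p$ and $q$ and negative at $r$. Let $(s_0,s_1)$ be the maximal interval around $r$ on which $\psi<0$.

Take a rule $a$ and registers $t,t'$, with tests

$$g(a)+t=q,\qquad g(a*x)+t'=\varphi(q).$$

Write $s=g(a)$. The conditions $s_0\le s\le s_1$ and $\psi(s)\ge0$ are linear in $t,t'$ with rational coefficients. Impose them by Lemma 4.2. They hold exactly when $s=s_0$ or $s=s_1$, and both values extend to solutions.

*Case (D2).* Put $\varphi(a)=g(a*x)$, with $x$ as in (D2). This function is continuous and nondecreasing on $[0,1]$, and equals $g(a)/4$ for $a\le f$. Choose $v_0\in(e,f)$ close to $f$, and then $v_1>f$ close enough to $f$, so that

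$$\varphi(v_0)+\varphi(v_1)<2\varphi(f)=\tfrac12,\qquad \varphi(v_1)-\varphi(v_0)\le\eta,\qquad v_1-v_0\le\varepsilon .$$

Take rules $a,a'$ and a register $t$, with tests

$$a\oplus a'=v_1,\qquad \varphi(a)+\varphi(a')=\varphi(v_0)+\varphi(v_1),\qquad \varphi(a)+t=\varphi(v_1).$$

Since $f$ is idempotent, the first test makes one of the two strengths exceed $f$. The second then puts the other below $f$. So $a\oplus a'=\max(a,a')$, and the larger strength is $v_1$. By the second test the smaller is $v_0$. Both orders are solutions, and $t$ is $0$ or $\varphi(v_1)-\varphi(v_0)>0$.

*Case (D3).* With $x$ as in (D3), choose $e<v_0<v_1<1$ such that

$$v_0*x<v_1*x,\qquad v_1-v_0\le\varepsilon,\qquad d=g(v_1)-g(v_0)\le\eta .$$

Lowering $v_1$ if necessary, assume that no smaller strength gives the value $v_1*x$. Take rules $a,a'$ and registers $t,t'$, with tests

$$g(a)+t=g(v_1),\qquad g(a')+t'=g(v_1),\qquad t+t'=d,\qquad (a*x)\oplus(a'*x)=v_1*x .$$

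The first three tests put $a,a'$ in $[v_0,v_1]$. In the fourth, $\oplus$ is MAX because $x\le e$. So one of $a,a'$ is $v_1$, and the other is $v_0$. Both orders are solutions, and $t$ is $0$ or $d$.

*The reduction.* Given an OTS formula, use one gadget per variable. For each clause, impose

$$t+t'+t''=t_1+2t_0$$

on the distinguished registers of its three variables. The right side lies in $(0,G)$. The equation holds exactly when one register has content $t_1$ and the other two have content $t_0$. Apply Lemma 4.1, with $\mathcal T=\{t=t_1\}$ and $\mathcal F=\{t=t_0\}$.

For the estimates, carry out the construction with $\varepsilon/2$. In each gadget use rational numbers within $\varepsilon/2$ of the chosen solution with $t=t_0$.

(End of proof)

**Example 4.1** For probabilistic sum with product, the reduction can be made exact and rational. Take rationals $0<v_0<v_1<1$ with $v_1-v_0\le\varepsilon$, and one rule per variable, with estimate $v_0$. For each clause and each $x\in\{1,\frac12,\frac14\}$, use the test

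$$1-(1-ax)(1-a'x)(1-a''x)=1-(1-v_1x)(1-v_0x)^2 .$$

The two cubics also agree at 0, so they are identical. Hence $(a,a',a'')$ is a rearrangement of $(v_1,v_0,v_0)$. Exact refinement is thus NP-Hard with almost correct estimates and no switches to set, as the dissertation conjectured in its Figure 1.4.

(End of example)

### Failure of the series law

**Theorem 4.4** Suppose that the calculus is normal and the series law fails. Then trees with one proposition per premise are hard, even with switch settings.

**Proof** We first check that

$$a*(b*x)=(a*b)*x\quad\text{whenever } a\ge e.\tag{4.1}$$

If $b\le e$, both sides equal $b*x$ by (N2). If $b>e$ and $x\le e$, both equal $x$. If $b,x>e$, both are at least $e$ and have the same $g$-value by (N1).

Choose $a,b,x^\circ$ with $d\ne c*x^\circ$, where $c=a*b$ and $d=a*(b*x^\circ)$. By (4.1), $a<e$. Clearly $b<1$. Put

$$(x_1,y_1,x_2,y_2)=\begin{cases}(1,c,x^\circ,d)&\text{if } d>c*x^\circ,\\ (x^\circ,d,1,c)&\text{if } d<c*x^\circ.\end{cases}$$

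Then $a*(b*x_i)=y_i<e$ for $i=1,2$. By monotonicity, no single strength $k$ satisfies both $k*x_1\le y_1$ and $k*x_2=y_2$.

The gadget has a hypothesis $H$, concluded from two inputs by rules with strengths $b_0,b_1$. A rule of strength $\alpha$ concludes the goal from $H$. A rule of strength $z$ concludes the goal from a third input.

Write $P(x)=\alpha*(b_1*x)$. The gadget has the test $z\oplus P(x_1)=y_1$, which forces $P(x_1)\le y_1$. Put

$$\mathcal T=\{P(x_1)\le y_1,\ \alpha\ge e\},\qquad \mathcal F=\{P(x_1)\le y_1,\ P(x_2)=y_2\}.$$

These sets are compact. They are disjoint because, by (4.1), $P$ is a single attenuator when $\alpha\ge e$.

Reduce from MSAT. A positive clause gives the test $\bigoplus(\alpha*b_0)=e$, taken over its variables. A negative clause gives the test $\bigoplus P(x_2)=y_2$. Both outputs are at most $e$, so the integrator acts as MAX. The first test therefore puts one of its gadgets in $\mathcal T$, and the second puts one in $\mathcal F$.

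Conversely, given a satisfying truth assignment, set $(\alpha,b_0,b_1,z)$ to $(e,e,0,y_1)$ for true variables and to $(a,e,b,y_1)$ for false ones. All tests are met, so Lemma 4.1 applies.

In these solutions, $H$ has CF 1 exactly when $e=1$ and the input of its rule $b_0$ is 1. This does not depend on the truth assignment and is unaffected by rounding. The reduction can therefore supply the switch settings.

(End of proof)

### Saturation and conjunction

**Theorem 4.5** If the calculus is normal and $\oplus\ne$ MAX, then trees with one proposition per premise are hard.

**Proof** Describe strengths, inputs, and outputs by their $g$-values. By (2.1) and (N1), the calculus becomes bounded sum with product.

The gadget has a hypothesis $H$, concluded from three inputs by rules with values $s,k,k'$. A rule with value $w$ concludes the goal from $H$. A rule with value $r$ concludes the goal from a fourth input. The tests are

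$$wk=\tfrac14,\qquad wk'=\tfrac14,\qquad w\min(1,k+k')=\tfrac14,$$

$$ws+r=\tfrac14,\qquad w\min\big(1,s+\tfrac k2\big)+\tfrac r2=\tfrac14 .$$

The first three say that $k=k'=1$ and $w=1/4$. The last two then say that $r=(1-s)/4$ and $\min(1,s+\frac12)=(1+s)/2$. Thus $s\in\{0,1\}$, and $r$ takes exactly the values $1/4$ and $0$.

Reduce from OTS with the clause test $r+r'+r''=1/4$, and apply Lemma 4.1.

(End of proof)

**Theorem 4.6** If $\oplus=$ MAX, the class of all trees is hard for every attenuator.

**Proof** This is a variant of the reduction in Theorem 5.1 of Valtorta [1987]. A rule of strength $c$ concludes the goal from $H\,\&\,H'$. Rules $a_0,\dots,a_n$ conclude $H$ from inputs, and rules $b_0,\dots,b_n$ conclude $H'$ from inputs. All test inputs are 0 or 1.

The test $c*\min(a_0,b_0)=1$ forces $c=a_0=b_0=1$. Variable $i$ of an MSAT formula gets the test $c*\min(a_i,b_i)=0$. A positive clause gets the test $c*\min(\max_i a_i,b_0)=1$, with the maximum taken over its variables. A negative clause gets the symmetric test.

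Lemma 4.1 applies, with $(a_i,b_i)=(1,0)$ as $\mathcal T$ and $(0,1)$ as $\mathcal F$.

(End of proof)

**Proof of Theorem 1.1** The easy cases are Theorem 3.2. If the parallel law fails, Theorem 4.3 makes all four classes hard, since its instances have trivial switch settings.

Otherwise the calculus is normal. If the series law fails, Theorem 4.4 makes the last three classes hard. If $\oplus\ne$ MAX, Theorem 4.5 makes the last two hard. If $\oplus=$ MAX, Theorem 4.6 makes the last one hard.

(End of proof)

## CHAPTER FIVE: CHAINS

### Introduction

This chapter treats the following problem from Chapter 10 of the dissertation.

Problem name. Truncated multiplication (TM).

Problem instance. An integer $m$ and the table of a function $h:\{0,\dots,m\}\to\{0,\dots,m\}$.

Question. Is $h$ a composition of maps $n\mapsto\lfloor xn\rfloor$ with $0\le x\le1$?

The hardness proof for chains in Chapter 6 of the dissertation chooses its own attenuators and encodes them concisely as procedures. In TM the attenuators are fixed and $h$ is written out in full. We shall see that the difficulty lies in the order of the factors.

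### Corner counts of a permutation

Problem name. Corner counts (CC).

Problem instance. An integer $N$ in unary, and triples $(t_i,p_i,c_i)\in\{0,\dots,N\}^3$ for $1\le i\le k$.

Question. Is there a permutation $\pi$ of $\{1,\dots,N\}$ such that, for every $i$, exactly $c_i$ of $\pi(1),\dots,\pi(t_i)$ are at most $p_i$?

**Lemma 5.1** CC is NP-Hard.

**Proof** For a matrix $M$, let $C(\rho,\gamma)$ be the sum of the entries in rows up to $\rho$ and columns up to $\gamma$. It suffices to prove hardness of finding a nonnegative integer matrix with given row sums, given column sums, and some given values of $C$, all in unary.

To see this, cut the arguments of $\pi$ into consecutive groups whose sizes are the row sums. Cut its values likewise according to the column sums. Counting the pairs $(s,\pi(s))$ in each block gives a matrix with these sums. Every such matrix arises in this way, and its values of $C$ are corner counts of $\pi$.

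Take an OTS formula with $n$ variables and $q$ clauses. The rows are, in order: *top*; $(i,0),\dots,(i,3)$ for each variable $i$; *bottom*. The columns are, in order: *left*; $(j,0),\dots,(j,4)$ for each clause $j$; *right*.

Given bits $u_i$, and bits $v_{js}$ with $v_{j1}+v_{j2}+v_{j3}=1$, form a *template* matrix from the following patterns. All other entries are zero.

- For variable $i$, put $\begin{pmatrix}u_i&1-u_i\\1-u_i&u_i\end{pmatrix}$ in rows $(i,1),(i,2)$ and columns left, right.
- For clause $j$ and $s=1,2,3$, put $v_{js}$ at the top of column $(j,s)$ and $1-v_{js}$ at its bottom.
- If $i$ is the $s$-th variable of clause $j$, put $\begin{pmatrix}1-z&z\\z&1-z\end{pmatrix}$ in rows $(i,0),(i,3)$ and columns $(j,0),(j,4)$, where $z=v_{j1}+\dots+v_{js}$.

Each pattern has row and column sums that do not depend on the bits. Its contribution to a value of $C$ is therefore constant unless the corner splits both its rows and its columns. Consequently, the row sums, the column sums, and the following values are the same for all templates:

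(a) $C(\rho,\gamma)$ for $\rho\in\{(i,0),(i,2)\}$ and $\gamma\in\{\text{left},(q,4)\}$;

(b) $C(\rho,\gamma)$ for $\rho\in\{\text{top},(n,3)\}$ and $\gamma\in\{(j,0),(j,3)\}$;

(c) $C((i,0),(j,s))$, whenever $i$ is the $s$-th variable of clause $j$.

In (a) and (b), no pattern is split both ways. In (c), exactly two are, and they contribute $z$ and $1-z$.

Prescribe all these common values. For each occurrence in (c), also prescribe that $C((i,1),(j,s-1))$ have the value given to $C((i,0),(j,s))$.

Consider any nonnegative integer matrix satisfying (a) and (b). By (a), rows $(i,1),(i,2)$ together have one unit in the left column and none in the clause columns. By (b), columns $(j,1),(j,2),(j,3)$ together have one unit in the top row and none in the variable rows. Put $u_i=M((i,1),\text{left})$ and $v_{js}=M(\text{top},(j,s))$. These are bits, with $v_{j1}+v_{j2}+v_{j3}=1$, and

$$C((i,1),(j,s-1))-C((i,0),(j,s))=u_i-v_{js}.$$

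The last prescriptions thus say that $u_i=v_{js}$ at every occurrence. A solution matrix gives a one-in-three assignment. Conversely, the template of such an assignment is a solution.

(End of proof)

### Truncated multiplications as sieves

Take $m$ *cells*, numbered $0,\dots,m-1$, all initially alive. The *rank* of a live cell is the number of live cells below it. A *sieve of period* $\beta\ge1$ simultaneously deletes the live cells of ranks $\lfloor j\beta\rfloor$, for $j=0,1,2,\dots$. Call the cell of rank $\lfloor j\beta\rfloor$, if there is one, its $j$-th *victim*.

Among the first $r$ live cells, the sieve deletes $\lceil r/\beta\rceil$. It leaves

$$r-\lceil r/\beta\rceil=\lfloor xr\rfloor,\qquad x=1-1/\beta .$$

So a composition of truncated multiplications with $x<1$ sends $n$ to the number of cells below $n$ that survive the corresponding sieves. Factors with $x=1$ can be dropped. Hence, for a set $D$ of cells, the function

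$$h_D(n)=n-|D\cap[0,n)|$$

is a yes-instance of TM exactly when some sequence of sieves deletes precisely $D$.

**Proof of Theorem 1.2** Every factor with $x<1$ lowers every positive argument, so at most $m$ factors are needed. Each $x$ can be replaced by the largest fraction with denominator at most $m$ that does not exceed it. Thus TM is in NP.

We reduce CC to TM. Assume that $N,k\ge1$ and $t_1\le\dots\le t_k$.

*Construction.* Put

$$K=N+k,\qquad d=2N+7k,\qquad S=100d,\qquad B=100S(k+1)(N+1),\qquad m=13B/2,$$

$$B_i=B+S\big((k+1)p_i+i\big)\quad(1\le i\le k),\qquad z_p=4\big(B+S(k+1)p\big)\quad(1\le p\le N).$$

Then $B\le B_i\le1.01B$ and $4B\le z_p\le4.04B$. The numbers $z_p$ and $jB_i$, for $1\le j\le6$, are pairwise at least $S$ apart. Also, $z_p<4B_i$ if and only if $p\le p_i$.

Define

$$E_j(\kappa,\lambda,t,c)=j\kappa+\lambda+t+\begin{cases}0&j=1,2,3,\\ c&j=4,\\ t&j=5,6.\end{cases}$$

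Let $\lambda_i$ be the number of $l<i$ with $B_l<B_i$, and put

$$y_{ij}=jB_i+\lfloor j/3\rfloor+E_j(i-1,\lambda_i,t_i,c_i)\qquad(1\le j\le6).$$

Note that $0\le y_{ij}-jB_i\le d$. Let $D$ consist of the *head cells* $0,\dots,K-1$, the cells $z_p$, and the cells $y_{ij}$. Then $|D|=d$. The table of $h_D$ has polynomial size.

Say that a sieve is *item $p$* if it deletes exactly one head cell and $z_p$. Say that it is *check $i$* if it deletes exactly one head cell and $y_{i1},\dots,y_{i6}$.

Suppose that the sieves applied so far are $\kappa$ checks other than check $i$, and $t$ items. Let $\lambda$ of those checks have $B_l<B_i$, and let $c$ of those items have $p\le p_i$. Below $y_{ij}$, each of these checks has deleted $j$ cells, and one more if $B_l<B_i$. Each item has deleted one cell there, and one more if $j>4$, or if $j=4$ and $p\le p_i$. Therefore

$$\operatorname{rank}(y_{ij})=y_{ij}-E_j(\kappa,\lambda,t,c).\tag{5.1}$$

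*A permutation gives a composition.* Let $\pi$ solve CC. Schedule items $\pi(1),\dots,\pi(N)$ in that order. Insert the checks in order of index, placing check $i$ after exactly $t_i$ items. The 0-th victim of each of these $K$ sieves is the next head cell.

For item $p$, take the current rank of $z_p$ as the period. It is at least $4B-d>m/2$, so there is no second victim.

For check $i$, take the period $B_i+1/3$. By (5.1), the rank of $y_{ij}$ is $jB_i+\lfloor j/3\rfloor$, as required. There is no seventh victim, since $7B_i>m$. The sequence deletes precisely $D$.

*A composition consists of items and checks.* Suppose that a sequence of sieves deletes precisely $D$. At all times at least $m-d$ cells are alive, and a live cell exceeds its rank by at most $d$.

A sieve of period $\beta$ deletes at least $(m-d)/\beta$ cells, so $\beta\ge(m-d)/d\ge K$. Thus only its 0-th victim can be a head cell. That victim is always a head cell, since cell $K$ is never deleted. So there are exactly $K$ sieves.

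If a sieve has a first victim, that victim is at least $B$. Then $\beta\ge B-d$, and all later victims are at least $2(B-d)$. Hence each $y_{i1}$ is the first victim of some sieve. The period of this sieve satisfies $|\beta-B_i|\le2d$. For $j\le6$, its $j$-th victim exists and lies within $13d$ of $jB_i$. The only cell of $D$ that close is $y_{ij}$. Also $7\beta>m$, so this sieve is check $i$.

The other $N$ sieves must delete the $N$ cells $z_p$. One that deletes such a cell has such a cell as its first victim. Its period then exceeds $m/2$, so it deletes only one. These sieves are therefore the $N$ items. Let $\pi$ list them in order of application.

*The checks enforce the corner counts.* Fix $i$, and let $\beta$ be the period of check $i$. Let $\kappa,\lambda,t,c$ be the actual counts in (5.1) just before it is applied. Put

$$\gamma=\beta-B_i-(i-1-\kappa),\qquad \alpha=\lambda_i+t_i-\lambda-t .$$

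Since $\lfloor j\beta\rfloor=\operatorname{rank}(y_{ij})$, equation (5.1) gives

$$\lfloor\gamma\rfloor=\lfloor2\gamma\rfloor=\alpha,\qquad \lfloor3\gamma\rfloor=\alpha+1,$$

$$\lfloor4\gamma\rfloor=\alpha+1+c_i-c,\qquad \lfloor6\gamma\rfloor=\alpha+2+t_i-t .$$

Consecutive differences of the sequence $\lfloor j\gamma\rfloor$ equal $\lfloor\gamma\rfloor$ or $\lfloor\gamma\rfloor+1$. The first line shows both a difference 0 and a difference 1. So $\alpha=\lfloor\gamma\rfloor=0$, and then $1/3\le\gamma<1/2$.

It follows that $\lfloor4\gamma\rfloor=1$ and $\lfloor6\gamma\rfloor=2$. The second line now gives $c=c_i$ and $t=t_i$. Thus exactly $c_i$ of the first $t_i$ items are at most $p_i$, and $\pi$ solves CC.

(End of proof)

Every solution of the constructed instance has exactly $K$ nonidentity factors. The problem therefore remains NP-Complete when the length of the chain is given in unary. Moreover, unless P = NP, no list of conditions checkable in polynomial time can complete the characterization that Simmons sought.

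## CHAPTER SIX: CONCLUSION

### Assessment of results

Both clues in the dissertation turn out to be parts of exact criteria. Among continuous calculi, and assuming P ≠ NP, knowing the switches makes trees tractable precisely when parallel rules and chained rules can both be merged. Closure under composition is necessary for every class of multilayer trees considered here.

The parallel law adds a constraint that arises before any switches do. A designer who wants independent pieces of evidence to reinforce one another must let them add on some scale, and must let their sum reach certainty. Probabilistic sum does not reach certainty in this way, and no continuous attenuator in this model can repair it.

### Directions for further research

Theorem 1.1 does not cover negative certainty factors, discontinuous thresholds, or combinators other than MIN. It concerns worst-case tests.

The tolerance $\delta$ in the hardness results comes from compactness and may be small. It would be useful to know the best tolerance attainable in polynomial time for a given calculus, and whether it is governed by the amount by which the two laws fail.
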